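# Sharp Limits of Procrustes and Polynomial-Time Alignment of Eigenvector Matrices in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aishima's convergence theory for inverse symmetric eigenvalue problems with multiple eigenvalues compares each iterate with the exact eigenvector matrix nearest to it in the Frobenius norm. The spectral error of this alignment is at most $3d$, where $d$ is the spectral distance from the iterate to the set of exact eigenvector matrices. We determine how far this estimate can be improved. Over all multiplicity patterns, the constant 3 is sharp for the Frobenius alignment, and the sharp constant as $d\to0$ is 2. Given one exact eigenvector matrix, a semidefinite program yields an alignment whose error is $d$ if $d\le1$, and at most $1+\sqrt{d^2-1}$ otherwise. It can be computed to any tolerance in polynomial time. Our main result is a matching lower bound for real matrices: for all fixed $r>1$ and $\varepsilon>0$, it is NP-hard to distinguish $d\le r$ from $d>1+\sqrt{r^2-1}-\varepsilon$. Hence the best constant attainable in polynomial time is $\sqrt2$, unless P = NP. These hard instances have many simple eigenvalues. When all eigenvalues have the same multiplicity $p\ge2$, we prove hardness for every $r>1$ with a smaller gap.

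## 1 Introduction

Let $A(\boldsymbol c)=A_0+c_1A_1+\cdots+c_nA_n$ be an affine family of real symmetric $n\times n$ matrices. Suppose that $A(\boldsymbol c^*)$ has the prescribed eigenvalues $\lambda_1^*\le\cdots\le\lambda_n^*$, which take $m$ distinct values with multiplicities $p_1,\dots,p_m$. With $\Lambda^*=\mathrm{diag}(\lambda_1^*,\dots,\lambda_n^*)$, the exact eigenvector matrices form the set

$$\mathcal X:=\{X^*\mid X^{*\mathrm T}X^*=I,\ X^{*\mathrm T}A(\boldsymbol c^*)X^*=\Lambda^*\}.$$

The error of an approximation $X\in\mathbb R^{n\times n}$ is

$$d(X):=\min_{X^*\in\mathcal X}\|X-X^*\|.\tag{1}$$

Here $\|\cdot\|$ is the spectral or Euclidean norm. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. An *alignment* is a rule that assigns an element of $\mathcal X$ to $X$.

Aishima [1] designed a quadratically convergent algorithm for finding $\boldsymbol c^*$ in the presence of multiple eigenvalues. Its derivation rests on the *Frobenius alignment* $Y_{\mathrm F}$, which minimizes $\|X-X^*\|_{\mathrm F}$ and is obtained from orthogonal Procrustes problems. The convergence proof uses the spectral norm, and the two norms are connected by

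$$\|X-Y_{\mathrm F}\|\le3\,d(X).\tag{2}$$

This is [1, Lemma 2], which goes back to Ogita and Aishima [15]. Its constant enters both the convergence radius and the asymptotic factor in [1, Theorem 1]. We know of no better general guarantee for (1) in the literature.

We ask whether (2) can be improved, either by a finer analysis or by another efficiently computable alignment. The answers are given by two functions:

$$\varphi(r):=\begin{cases}r+\sqrt{1+r}-\sqrt{1-r}&(0\le r\le1)\\ r+2&(r>1),\end{cases}\qquad \psi(r):=\begin{cases}r&(0\le r\le1)\\ 1+\sqrt{r^2-1}&(r>1).\end{cases}\tag{3}$$

Consider all inputs with $d(X)\le r$, allowing all sizes and multiplicity patterns.

- The supremum of the error of the Frobenius alignment is exactly $\varphi(r)$ (Theorem 1).
- Given one element of $\mathcal X$, an alignment with error at most $\psi(r)$ can be computed to any tolerance in polynomial time (Theorem 2). In particular, the nonconvex problem (1) has an exact semidefinite relaxation when $d(X)\le1$.
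- Unless P = NP, no polynomial-time alignment improves on $\psi(r)$ at even one value $r>1$ (Theorem 3, our main result).

Since $\sup\varphi(r)/r=3$ and $\max\psi(r)/r=\sqrt2$, the constant in (2) can be lowered only by changing the alignment. In polynomial time it can be lowered to $\sqrt2$, and no further unless P = NP.

Section 2 derives the new alignment, and Section 3 analyzes both alignments. Section 4 proves the lower bound. Section 5 relates the results to earlier work, Section 6 gives examples, and Section 7 concludes.

## 2 Proposed alignment

We first remove the inverse eigenvalue problem from the notation. Let $\mathcal B$ be the space of block diagonal matrices with block sizes $p_1,\dots,p_m$, and let $\mathcal U$ be the group of orthogonal matrices in $\mathcal B$. Fix $X^*\in\mathcal X$ and put $Z:=X^{*\mathrm T}X$. Then $\mathcal X=X^*\mathcal U$, so (1) becomes

$$d(Z)=\min_{U\in\mathcal U}\|Z-U\|.\tag{4}$$

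Every instance of (4) arises in this way: take $A(\boldsymbol c)=\mathrm{diag}(\boldsymbol c)$ and $X^*=I$. In complexity statements, the input consists of the block sizes and a rational matrix $Z$.

Let $\mathcal P(Z)\in\mathcal B$ be the block diagonal part of $Z$, so that $\|\mathcal P(Z)\|\le\|Z\|$. The minimizers $U_{\mathrm F}$ of $\|Z-U\|_{\mathrm F}$ over $\mathcal U$ are the block diagonal orthogonal polar factors of $\mathcal P(Z)$ [8, §6.4.1]. Thus $Y_{\mathrm F}=X^*U_{\mathrm F}$ ignores the off-diagonal blocks of $Z$.

To take those blocks into account, observe that for orthogonal $U$, both $(Z-U)^{\mathrm T}(Z-U)$ and $(Z-U)(Z-U)^{\mathrm T}$ are affine in $U$. Replacing $U$ by a contraction in both affine expressions gives the semidefinite program

$$\begin{aligned}\text{minimize }\ \tau\quad\text{subject to}\quad&C\in\mathcal B,\quad\|C\|\le1,\\&Z^{\mathrm T}Z+I-Z^{\mathrm T}C-C^{\mathrm T}Z\preceq\tau I,\\&ZZ^{\mathrm T}+I-ZC^{\mathrm T}-CZ^{\mathrm T}\preceq\tau I.\end{aligned}\tag{5}$$

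Its optimal value $\tau^*$ satisfies $\tau^*\le d(Z)^2$. The last two constraints are equivalent when $C$ is orthogonal. For contractions they differ, and the analysis uses both.

**Algorithm 1** Semidefinite alignment.

**Require:** $X^*\in\mathcal X$; multiplicities $p_1,\dots,p_m$; $X\in\mathbb R^{n\times n}$

1. Set $Z=X^{*\mathrm T}X$.
2. Find an optimal solution $(C,\tau^*)$ of (5).
3. Compute a blockwise polar decomposition $C=UH$ with $U\in\mathcal U$.
4. Return $Y=X^*U$.

## 3 Error analysis

We begin with the Frobenius alignment.

**Lemma 1.** *If $d(Z)\le r$, then every Frobenius minimizer satisfies $\|Z-U_{\mathrm F}\|\le\varphi(r)$.*

*Proof.* After multiplying $Z$ by an element of $\mathcal U$, we may assume $Z=I+E$ with $\|E\|\le r$. For $r>1$, the claim follows from $\|Z-U_{\mathrm F}\|\le\|E\|+\|I-U_{\mathrm F}\|$.

Let $r\le1$, write $\mathcal P(Z)=U_{\mathrm F}H$, and suppose first that $H$ is nonsingular. Let $\boldsymbol v$ be a complex unit eigenvector of $U_{\mathrm F}$ with eigenvalue $\omega$. Then $h:=\boldsymbol v^{\mathrm H}H\boldsymbol v>0$ and

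$$|\omega h-1|=|\boldsymbol v^{\mathrm H}\mathcal P(E)\boldsymbol v|\le r.$$

Hence $|\arg\omega|\le\arcsin r$. Since $U_{\mathrm F}$ is normal,

$$\|I-U_{\mathrm F}\|\le|1-e^{\mathrm i\arcsin r}|=\sqrt{1+r}-\sqrt{1-r},\tag{6}$$

which gives the claim.

Suppose finally that $\mathcal N:=\ker H$ is nonzero. It is spanned by unit vectors $\boldsymbol v$ that are each supported in one block. These satisfy $\boldsymbol v^{\mathrm T}E\boldsymbol v=-1$, which forces $r=1$ and $Z\boldsymbol v=Z^{\mathrm T}\boldsymbol v=\boldsymbol0$. Thus $H$ and $\mathcal P(Z)$ both have range $\mathcal N^\perp$, and $\mathcal N$ and $\mathcal N^\perp$ are invariant under $Z$ and $U_{\mathrm F}$. The restriction of $Z-U_{\mathrm F}$ to $\mathcal N$ has norm 1, and the preceding argument applies on $\mathcal N^\perp$. □

**Theorem 1.** *For every $r>0$, the supremum of $\|Z-U_{\mathrm F}\|$ over all sizes, all multiplicity patterns, and all $Z$ with $d(Z)\le r$ equals $\varphi(r)$. It is approached when all eigenvalues are double and $U_{\mathrm F}$ is unique. In particular, the constant 3 in (2) is sharp, and the sharp constant as $d\to0$ is 2.*

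*Proof.* By Lemma 1, only examples are needed. Take $m$ blocks of size two, and identify complex numbers with the real $2\times2$ matrices by which they act on $\mathbb C=\mathbb R^2$. Let $P$ be the $m\times m$ orthogonal projector with all entries $1/m$. For $|\alpha|=|\beta|=r$, put

$$Z=I+\alpha(I-P)+\beta P.\tag{7}$$

Then $d(Z)\le\|Z-I\|=r$, and every diagonal block equals $z_m:=1+\alpha+(\beta-\alpha)/m$. If $1+\alpha\ne0$, then for large $m$ the unique Frobenius minimizer is $(z_m/|z_m|)I$. Testing on the range of $P$ gives

$$\liminf_{m\to\infty}\|Z-U_{\mathrm F}\|\ge|1-\omega+\beta|,\qquad\omega:=\frac{1+\alpha}{|1+\alpha|}.$$

With $\beta=r(1-\omega)/|1-\omega|$, the right-hand side is $r+|1-\omega|$.

For $r>1$, choose $\alpha=-r$, so that $\omega=-1$. For $r<1$, choose $\alpha=\sqrt{1-r^2}\,e^{\mathrm i\arcsin r}-1$. This number has modulus $r$ and gives $\omega=e^{\mathrm i\arcsin r}$. In both cases $r+|1-\omega|=\varphi(r)$. The case $r=1$ follows by letting $r\uparrow1$. Finally, $\varphi(r)/r$ tends to 3 as $r\downarrow1$ and to 2 as $r\downarrow0$. □

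As a consequence, inequality (40) of [1] can be replaced by $\|F^{(k+1)}\|\le\varphi(\|G^{(k+1)}\|)$. The leading factor 3 in the asymptotic estimate (59) of [1] then becomes 2.

We turn to Algorithm 1.

**Lemma 2.** *Let $(C,t^2)$ be feasible for (5), with $t\ge0$. Let $C=UH$ be any polar decomposition with $U\in\mathcal U$. Then $\|Z-U\|\le\psi(t)$.*

*Proof.* The last two constraints in (5) can be written as

$$(Z-C)^{\mathrm T}(Z-C)\preceq(t^2-1)I+C^{\mathrm T}C,\qquad (Z-C)(Z-C)^{\mathrm T}\preceq(t^2-1)I+CC^{\mathrm T}.$$

Put $N:=U^{\mathrm T}(Z-C)$. Since $C^{\mathrm T}C=U^{\mathrm T}CC^{\mathrm T}U=H^2$, both $N^{\mathrm T}N$ and $NN^{\mathrm T}$ are bounded above by $(t^2-1)I+H^2$. This matrix is therefore positive semidefinite. Let $R$ be its square root. Operator monotonicity of the square root [5, Chapter V] yields

$$(N^{\mathrm T}N)^{1/2}\preceq R,\qquad(NN^{\mathrm T})^{1/2}\preceq R.$$

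Take a singular value decomposition $N=\sum_i\sigma_i\boldsymbol u_i\boldsymbol v_i^{\mathrm T}$. For unit vectors $\boldsymbol x,\boldsymbol y$,

$$2|\boldsymbol x^{\mathrm T}N\boldsymbol y|\le\sum_i\sigma_i\left(|\boldsymbol u_i^{\mathrm T}\boldsymbol x|^2+|\boldsymbol v_i^{\mathrm T}\boldsymbol y|^2\right)\le\boldsymbol x^{\mathrm T}R\boldsymbol x+\boldsymbol y^{\mathrm T}R\boldsymbol y.\tag{8}$$

Since $I-H$ is positive semidefinite, we also have

$$2|\boldsymbol x^{\mathrm T}(I-H)\boldsymbol y|\le\boldsymbol x^{\mathrm T}(I-H)\boldsymbol x+\boldsymbol y^{\mathrm T}(I-H)\boldsymbol y.$$

Add the two inequalities and use $U^{\mathrm T}Z-I=N-(I-H)$. This gives

$$\|Z-U\|\le\lambda_{\max}(R+I-H)=\max_h g(h),\qquad g(h):=\sqrt{t^2-1+h^2}+1-h,$$

where $h$ runs over the eigenvalues of $H$. These lie in $[0,1]$ and satisfy $h^2\ge1-t^2$.

On this range, $g'(h)=h/\sqrt{t^2-1+h^2}-1$ wherever the square root is positive. If $t\le1$, then $g$ is nondecreasing, so $g(h)\le g(1)=t$. If $t>1$, then $g$ is decreasing, so $g(h)\le g(0)=1+\sqrt{t^2-1}$. □

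**Theorem 2.** *For every multiplicity pattern and every $Z$, Algorithm 1 satisfies*

$$\sqrt{\tau^*}\le d(Z)\le\|Z-U\|\le\psi(\sqrt{\tau^*})\le\psi(d(Z))\le\sqrt2\,d(Z).\tag{9}$$

*If $\tau^*\le1$, and in particular if $d(Z)\le1$, then $\tau^*=d(Z)^2$ and $U$ solves (4) exactly.*

*For rational $Z$ and $0<\varepsilon<1$, a rational $U\in\mathcal U$ with $\|Z-U\|\le\psi(d(Z))+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* The left-hand sides of the two matrix inequalities in (5) are positive semidefinite, so $\tau^*\ge0$. Now (9) follows from Lemma 2, the monotonicity of $\psi$, and the inequality $1+\theta\le\sqrt2\sqrt{1+\theta^2}$. If $\tau^*\le1$, its first four terms coincide.

For the running time, add the constraint $\tau\le T:=2\|Z\|_{\mathrm F}^2+4$ to (5). The feasible set is then bounded and contains the Euclidean unit ball centered at $C=0$, $\tau=T-1$. Hence the ellipsoid method [9] finds a feasible rational point with $\tau\le\tau^*+\eta$, in time polynomial in the input length and $\log(1/\eta)$.

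We may make $C$ nonsingular by replacing it with $(1-s)C+sI$ for one of $n+1$ small positive rational values of $s$. Feasibility is restored by increasing $\tau$ by at most $4s\|Z\|$, which we keep below $\eta$. Moreover,

$$\psi(\sqrt{\tau^*+2\eta})\le\psi(\sqrt{\tau^*})+2\sqrt{2\eta},$$

so $\eta=\varepsilon^2/32$ costs at most $\varepsilon/2$.

Since $C$ is rational and nonsingular, $\log\|C^{-1}\|$ is polynomially bounded. The iteration $C\leftarrow C(3I-C^{\mathrm T}C)/2$ therefore approximates its polar factor with polynomially many steps and digits. Rounding the vectors of a blockwise Householder factorization gives a rational element of $\mathcal U$ within $\varepsilon/2$ of that factor. □

Theorem 1 and the inequalities (9) also hold for Hermitian problems, where $\mathcal U$ consists of block diagonal unitary matrices. The proofs are the same with conjugate transposes. In that setting, (7) can also be read with blocks of size one.

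## 4 Lower bound

We now show that the second branch of $\psi$ is optimal for real matrices. If all eigenvalues are simple, then $\mathcal U$ consists of the *sign matrices* $S=\mathrm{diag}(\pm1)$.

The instances will have the form $Z=\theta W$, with $W$ symmetric and $\|W\|\le1$. If some $S$ almost anticommutes with $W$, then $d(Z)$ is at most about $\sqrt{1+\theta^2}$. If every $S$ acts almost as $-\sigma$ on an eigenvector of $W$ with eigenvalue $\sigma\in\{\pm1\}$, then $d(Z)$ is about $1+\theta$. We prove that these two extremes are hard to distinguish.

We need two known results. Fix finitely many pairs of relations $\Gamma_i\subseteq\Gamma_i'\subseteq\{\pm1\}^{k_i}$. A *constraint* applies one pair to a tuple of variables. An assignment satisfies it *strongly* if the tuple of values lies in $\Gamma_i$, and *weakly* if it lies in $\Gamma_i'$.

A function $f:\{\pm1\}^N\to\{\pm1\}$ is a *polymorphism* if, for every $i$, we have $(f(\boldsymbol x_1),\dots,f(\boldsymbol x_{k_i}))\in\Gamma_i'$ whenever $\boldsymbol x_1,\dots,\boldsymbol x_{k_i}$ satisfy $\Gamma_i$ in each coordinate. The *sensitivity* of $f$ is the maximum, over all inputs, of the number of coordinates whose individual negation changes its value.

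**(A)** (Austrin, Guruswami, and Håstad [3]; see also [4, §5].) Suppose that no polymorphism is constant, and that each polymorphism depends on a number of coordinates bounded independently of $N$. Then it is NP-hard to distinguish strongly satisfiable constraint systems from systems that are not weakly satisfiable.

**(B)** (Simon [16].) A Boolean function of sensitivity at most $q$ depends on at most $q4^q$ coordinates.

Fix $q\ge2$. A *$q$-system* consists of constraints of two kinds.

- An *edge* $(x;y)$ requires $y=-x$, in both the strong and the weak sense.
- A *star* $(x;y_1,\dots,y_q)$ is strongly satisfied if $y_j=-x$ for at least $q-1$ indices $j$. It is weakly satisfied if $y_j=-x$ for at least one index.

**Lemma 3.** *For each fixed $q\ge2$, it is NP-hard to distinguish strongly satisfiable $q$-systems from those that are not weakly satisfiable. This remains true when each variable occurs at most three times and the variables within each constraint are distinct.*

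*Proof.* Let $f$ be a polymorphism. The edge relation gives $f(-\boldsymbol x)=-f(\boldsymbol x)$, so $f$ is not constant.

Suppose that $f(\boldsymbol x)$ changes when any one of the distinct coordinates $i_1,\dots,i_q$ is negated. Obtain $\boldsymbol y_j$ from $\boldsymbol x$ by negating all coordinates except $i_j$. In each coordinate, at most one $\boldsymbol y_j$ agrees with $\boldsymbol x$, so the strong star relation holds. However, $f(\boldsymbol y_j)=-f(-\boldsymbol y_j)=f(\boldsymbol x)$ for every $j$, which violates the weak relation. Thus $f$ has sensitivity less than $q$, and (A) and (B) give the first assertion.

For the second assertion, replace each occurrence of a variable by a new copy. Join consecutive copies $x',x''$ of the same variable by edges $(x';z)$ and $(z;x'')$, where $z$ is new. These edges force the copies to agree under both notions of satisfaction. □

Representing a variable by a single coordinate would make the matrices of different constraints overlap, and would increase $\|W\|$. We instead use $M$ coordinates per variable, and give its occurrences orthogonal vectors with entries of equal modulus. The orthogonal complement of these vectors will force the $M$ signs to be almost equal.

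For an index set $\mathcal I$, let $\mathbb R^{\mathcal I}$ denote the space of vectors supported on $\mathcal I$.

**Lemma 4.** *Let $0<\delta\le1/2$. There are an integer $M$ and a rational orthogonal matrix $[\boldsymbol h_1,\boldsymbol h_2,\boldsymbol h_3,K]\in\mathbb R^{M\times M}$ with the following properties.*

1. *Every entry of $\boldsymbol h_1,\boldsymbol h_2,\boldsymbol h_3$ is $\pm M^{-1/2}$.*
2. *Whenever $\mathcal I\subseteq\{1,\dots,M\}$ and $\mathcal J\subseteq\{1,\dots,M-3\}$ satisfy*
$$\delta^2M\le|\mathcal I|\le(1-\delta^2)M,\qquad|\mathcal I|+|\mathcal J|\ge M-1,\tag{10}$$
*there is a unit vector $\boldsymbol v\in\mathbb R^{\mathcal J}$ with $\mathrm{dist}(K\boldsymbol v,\mathbb R^{\mathcal I})<\delta$.*

*Proof.* Put $\ell:=\lceil16\delta^{-4}\rceil$, and let $M$ be a large power of 4. Let $[\boldsymbol h_1,\boldsymbol h_2,\boldsymbol h_3,K_0]$ be a Hadamard matrix divided by $\sqrt M$. Set $K=K_0Q$, where $Q$ is a Haar distributed orthogonal matrix. It suffices to treat pairs with $|\mathcal I|+|\mathcal J|=M-1$.

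Fix such a pair, and put $s:=|\mathcal I|-3$ and $k:=|\mathcal J|$. Both numbers are at least $\delta^2M-3$, so we may assume $s,k\ge\ell$. The range $\mathcal V$ of $K_0$ has dimension $s+k+1$. Choose an $s$-dimensional subspace $\mathcal M\subseteq\mathcal V\cap\mathbb R^{\mathcal I}$.

Let $\boldsymbol g_1,\dots,\boldsymbol g_k$ be independent standard Gaussian vectors in $\mathcal V$, and let $\mathcal G_j$ be the span of the first $j$ of them. Then $K\mathbb R^{\mathcal J}$ has the distribution of $\mathcal G_k$. Define

$$a_j:=\mathrm{dist}(\boldsymbol g_j,\mathcal M+\mathcal G_{j-1}),\qquad b_j:=\mathrm{dist}(\boldsymbol g_j,\mathcal G_{j-1}).$$

Some vector in $\boldsymbol g_j+\mathcal G_{j-1}$ has distance $a_j$ from $\mathcal M$, and its norm is at least $b_j$. Therefore property 2 can fail for this pair only if $a_j\ge\delta b_j$ for all $j$.

Let $k-\ell<j\le k$, and condition on $\boldsymbol g_1,\dots,\boldsymbol g_{j-1}$. Almost surely, $a_j^2$ is chi-squared with $k-j+2\le\ell+1$ degrees of freedom, and $b_j^2$ is chi-squared with at least $s$ degrees of freedom. By Markov's inequality for $e^{a_j^2/4}$ and $e^{-b_j^2/2}$, the conditional probability of $a_j\ge\delta b_j$ is at most

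$$\Pr(a_j^2\ge\delta^2s/2)+\Pr(b_j^2\le s/2)\le2^{(\ell+1)/2}e^{-\delta^2s/8}+e^{s/4}2^{-s/2}\le2^{\ell+1}e^{-\delta^2s/8}.$$

Multiplying these $\ell$ conditional bounds shows that the pair fails with probability at most

$$2^{\ell(\ell+1)}\exp\left(-\ell\delta^2(\delta^2M-3)/8\right)\le c_\delta e^{-2M},$$

where $c_\delta$ does not depend on $M$. There are at most $4^M$ pairs, and $4<e^2$. Hence, for large $M$, some $Q$ works for all pairs.

The set of such $Q$ is open. Rational orthogonal matrices are dense in the orthogonal group, as one sees by approximating the vectors in a product of Householder reflections. Thus $Q$ can be chosen rational. □

The matrix in Lemma 4 depends only on $\delta$. It is a fixed part of the following reduction, which is therefore deterministic.

**Lemma 5.** *Fix a perfect square $q\ge4$ and $0<\delta\le1/2$. From a $q$-system with the restrictions in Lemma 3, one can construct in polynomial time a rational symmetric matrix $W$ such that the following hold for every $\theta>0$.*

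1. *If the system is strongly satisfiable, then some sign matrix $S$ satisfies*
$$\|\theta W-S\|^2\le1+\theta^2+2\theta/\sqrt q.$$
2. *If the system is not weakly satisfiable, then every sign matrix $S$ satisfies*
$$\|\theta W-S\|\ge1+\theta-3\delta.$$

*Proof.* Take $M$, $\boldsymbol h_i$, and $K$ from Lemma 4. Give each variable $x$ its own two sets of coordinates, $\mathcal L_x$ of size $M$ and $\mathcal R_x$ of size $M-3$. Let $W_x$ act on these coordinates as

$$\begin{bmatrix}0&K\\K^{\mathrm T}&0\end{bmatrix}$$

and vanish elsewhere. To each occurrence of $x$, assign a different one of $\boldsymbol h_1,\boldsymbol h_2,\boldsymbol h_3$, placed in $\mathcal L_x$.

Consider a constraint $\gamma=(x;y_1,\dots,y_b)$, where $b=1$ or $b=q$. Let $\boldsymbol u,\boldsymbol u_1,\dots,\boldsymbol u_b$ be the vectors of its occurrences, and put

$$\boldsymbol v:=\frac1{\sqrt b}\sum_{j=1}^b\boldsymbol u_j,\qquad W_\gamma:=\boldsymbol u\boldsymbol v^{\mathrm T}+\boldsymbol v\boldsymbol u^{\mathrm T}.\tag{11}$$

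Define $W:=\sum_xW_x+\sum_\gamma W_\gamma$. The occurrence vectors are orthonormal, and they are orthogonal to the ranges of all $W_x$. Thus the summands act on mutually orthogonal subspaces, and $\|W\|\le1$.

*Assertion 1.* Let $\xi$ be a strongly satisfying assignment. Let $S$ equal $\xi(x)$ on $\mathcal L_x$ and $-\xi(x)$ on $\mathcal R_x$. Then $SW_x+W_xS=0$, and

$$SW_\gamma+W_\gamma S=\boldsymbol u\boldsymbol w^{\mathrm T}+\boldsymbol w\boldsymbol u^{\mathrm T},\qquad\boldsymbol w:=\frac1{\sqrt b}\sum_{j=1}^b(\xi(x)+\xi(y_j))\boldsymbol u_j.$$

Since $\boldsymbol w\perp\boldsymbol u$, this matrix has norm $\|\boldsymbol w\|$. That norm is zero for an edge and at most $2/\sqrt q$ for a star. Different constraints again involve orthogonal subspaces, so $\|SW+WS\|\le2/\sqrt q$. The assertion now follows from

$$(\theta W-S)^2=\theta^2W^2+I-\theta(SW+WS).$$

*Assertion 2.* Fix any sign matrix $S$. We claim that there are orthonormal vectors $\boldsymbol u,\boldsymbol v$ and a sign $\sigma$ such that

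$$W\boldsymbol u=\boldsymbol v,\quad W\boldsymbol v=\boldsymbol u,\quad\|S\boldsymbol u-\sigma\boldsymbol u\|\le2\delta,\quad\|S\boldsymbol v-\sigma\boldsymbol v\|\le2\delta.\tag{12}$$

Suppose first that, for some $x$, both signs occur at least $\delta^2M$ times on $\mathcal L_x$. Let $\mathcal I_\sigma\subseteq\mathcal L_x$ and $\mathcal J_\sigma\subseteq\mathcal R_x$ be the coordinates with sign $\sigma$. The four sets have total size $2M-3$, so $(\mathcal I_\sigma,\mathcal J_\sigma)$ satisfies (10) for one sign $\sigma$. Place the vector $\boldsymbol v$ from Lemma 4 in $\mathcal R_x$, and place $\boldsymbol u=K\boldsymbol v$ in $\mathcal L_x$. Then (12) holds.

Otherwise, for every $x$, all but fewer than $\delta^2M$ coordinates of $\mathcal L_x$ have a common sign $\xi(x)$. By property 1 of Lemma 4, each occurrence vector $\boldsymbol h$ of $x$ satisfies $\|S\boldsymbol h-\xi(x)\boldsymbol h\|\le2\delta$. Some constraint is not weakly satisfied by $\xi$, so all its variables have the same value $\sigma$. These variables are distinct, so their occurrence vectors have disjoint supports. Hence the vectors $\boldsymbol u,\boldsymbol v$ in (11) satisfy (12). This proves the claim.

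The unit vector $\boldsymbol z:=(\boldsymbol u-\sigma\boldsymbol v)/\sqrt2$ satisfies $W\boldsymbol z=-\sigma\boldsymbol z$ and $\|S\boldsymbol z-\sigma\boldsymbol z\|\le2\sqrt2\,\delta$. Therefore

$$\|(\theta W-S)\boldsymbol z\|\ge1+\theta-2\sqrt2\,\delta\ge1+\theta-3\delta.\qquad\square$$

These lemmas yield the main result.

**Theorem 3.** *Fix $r>1$, $\varepsilon>0$, and $p\ge1$. For real rational matrices $Z$ and the multiplicity pattern $(p,1,\dots,1)$, it is NP-hard to distinguish*

$$d(Z)\le r\qquad\text{from}\qquad d(Z)>1+\sqrt{r^2-1}-\varepsilon.\tag{13}$$

*Consequently, unless P = NP, no polynomial-time alignment has error at most $\psi(r)-\varepsilon$ on all inputs with $d(Z)\le r$. Under the same assumption, none satisfies (2) with 3 replaced by a constant smaller than $\sqrt2$.*

*Proof.* Choose a positive rational $\theta$ with

$$\sqrt{r^2-1}-\varepsilon/2<\theta<\sqrt{r^2-1}.$$

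Then choose a perfect square $q\ge4$ with $1+\theta^2+2\theta/\sqrt q\le r^2$, and put $\delta:=\min(\varepsilon/6,1/2)$.

Given a system as in Lemma 3, let $Z:=I_p\oplus\theta W$, with $W$ from Lemma 5. The first block can be matched exactly, so $d(Z)=\min_S\|\theta W-S\|$. The two cases of Lemma 5 give the two cases of (13).

Suppose that an alignment has the stated guarantee. Evaluating its error to accuracy $\varepsilon/8$ then decides (13) with $\varepsilon/2$ in place of $\varepsilon$. For the last assertion, take $r=\sqrt2$, where $\psi(r)=2$. □

The simple eigenvalues carry the hardness in Theorem 3. The transition at $r=1$ persists when there are no simple eigenvalues.

**Corollary 1.** *Fix $r>1$ and $p\ge2$, and put $\kappa:=(\psi(r)-r)/6>0$. For real rational matrices and the pattern $(p,\dots,p)$, it is NP-hard to distinguish $d\le r$ from $d>r+\kappa$.*

*Proof.* Take an $m\times m$ instance $Z$ of (13) with all eigenvalues simple and $\varepsilon=3\kappa$. Its two cases are $d(Z)\le r$ and $d(Z)>r+3\kappa$. Form $m$ blocks of size $p$. Let $Z'$ act as $Z$ on the first coordinates of the blocks, and as $(1+r)I$ on the remaining coordinates. If $d(Z)\le r$, then $d(Z')\le r$.

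Conversely, suppose that $\|Z'-U\|\le r+\kappa$ for some $U\in\mathcal U$. For a unit vector $\boldsymbol w$ supported on the remaining coordinates,

$$\|(Z'-U)\boldsymbol w\|^2=r^2+(1+r)\|\boldsymbol w-U\boldsymbol w\|^2.$$

Since $\kappa<1$, this gives $\|\boldsymbol w-U\boldsymbol w\|^2\le2\kappa$. Hence, in each block of $U$, the off-diagonal part of the first row has squared norm at most $2\kappa$. The leading entry $\mu_i$ of the $i$th block therefore satisfies $|\mu_i|\ge\mu_i^2\ge1-2\kappa$.

The matrix $Z-\mathrm{diag}(\mu_1,\dots,\mu_m)$ is a submatrix of $Z'-U$. Replacing each $\mu_i$ by its sign gives $d(Z)\le r+3\kappa$. □

## 5 Comparison with previous work

For $m=1$, Fan and Hoffman [7] showed that the polar factor solves (4) in every unitarily invariant norm. For several blocks, the estimate (2) is due to Ogita and Aishima [15] and Aishima [1]. Our inequality (6) is an elementary bound of a kind familiar from the perturbation theory of the polar decomposition [13]. The new content of Theorem 1 is that the resulting estimate is sharp for every $r$.

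Cape [6] bounds the performance of the Frobenius alignment in other norms when bases of two subspaces are compared. Jasa et al. [10] compare Frobenius and spectral Procrustes solutions numerically, using nonsmooth optimization on the orthogonal group. Both works concern a single orthogonal factor. In (4), the spectral norm couples the factors of all the eigenspaces. See [14] for a recent survey of matrix nearness problems.

Relaxing a unitary matrix to a contraction is a known device. A version of (5) with one matrix inequality corresponds to the distance between dilations studied by Kretschmann, Schlingemann, and Werner [12]. A factor $\sqrt2$ appears in vom Ende's work [18] on the version of that problem with unitary matrices. Inequality (8) is a form of the mixed Schwarz inequality [11].

The closest algorithmic work known to us is that of Amir, Kovalsky, and Dym [2]. They symmetrize a convex relaxation of the robust Procrustes problem, whose objective is a sum of Euclidean distances. They obtain a $\sqrt2$-approximation and show that this factor is optimal among methods that relax and then project. Algorithm 1 shares the idea of symmetrization. For problem (4), Theorems 2 and 3 determine the optimal guarantee at every distance, and the lower bound applies to all polynomial-time methods.

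Spielman and Zhang [17] proved hardness for another problem of choosing signs to minimize a spectral norm, namely Weaver's discrepancy problem. There it is already hard to recognize the optimal value zero, whereas (4) is tractable for all values up to 1. Our source of hardness is the polymorphism criterion of [3, 4]. Lemmas 4 and 5 transfer it to the spectral norm with arbitrarily small loss.

## 6 Examples

Table 1 compares the three guarantees. Its entries are obtained by evaluating (2) and (3).

Table 1: Guaranteed alignment error when $d\le r$

| $r$ | Bound (2) | Frobenius alignment, $\varphi(r)$ | Algorithm 1, $\psi(r)$ |
|---|---|---|---|
| 0.1 | 0.300 | 0.200 | 0.100 |
| 0.5 | 1.500 | 1.018 | 0.500 |
| 1 | 3.000 | 2.414 | 1.000 |
| 1.01 | 3.030 | 3.010 | 1.142 |
| $\sqrt2$ | 4.243 | 3.414 | 2.000 |
| 2 | 6.000 | 4.000 | 2.732 |

For a concrete instance, take (7) with $m=100$, $\alpha=-1.03$, and $\beta=1.03$. Every diagonal block equals $-0.0094I$. Thus $U_{\mathrm F}=-I$ has error $3.03$, although $\|Z-I\|=1.03$. The error of Algorithm 1 is at most $\psi(1.03)<1.25$.

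The estimate $d(Z)\le\psi(\sqrt{\tau^*})$ in (9) is also sharp, without any complexity assumption. Take $m$ blocks of size $p$, let $\Pi$ be the cyclic shift of order $m$, and put $Z=\theta\,\Pi\otimes I_p$ with $\theta>0$. The choice $C=0$ gives $\tau^*\le1+\theta^2$.

For every $U\in\mathcal U$, the orthogonal matrix $U^{\mathrm T}(\Pi\otimes I_p)$ is block cyclic. Its spectrum is therefore invariant under multiplication by $e^{2\pi\mathrm i/m}$, and some eigenvalue lies within angle $\pi/m$ of $-1$. Hence

$$d(Z)\ge|1+\theta e^{\pi\mathrm i/m}|\longrightarrow1+\theta=\psi(\sqrt{1+\theta^2})\qquad(m\to\infty).$$

## 7 Concluding remarks

We have determined the worst-case error of the Frobenius alignment used in [1]. Assuming P ≠ NP, we have also determined the best error that a polynomial-time alignment can guarantee for real matrices over all multiplicity patterns. The corresponding constants are 3 and $\sqrt2$.

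Algorithm 1 measures the error of an approximate eigenvector matrix, and does so exactly when that error is at most 1. It cannot simply replace $Y_{\mathrm F}$ in the convergence proof of [1], which also uses the symmetry of the diagonal blocks of $Y_{\mathrm F}^{\mathrm T}X$. For the alignment used in that proof, Theorem 1 gives the limit of improvement.

Two questions remain open. We do not know whether the full gap (13) is NP-hard when every eigenvalue is multiple. We have also proved no complexity lower bound for Hermitian problems, where signs are replaced by phases.
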